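\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cas}{\operatorname{cas}}
\newcommand{\arsinh}{\operatorname{arsinh}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\hQ}{\hat Q}
\newcommand{\eps}{\varepsilon}
\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Crisanti--Sommers Formula\\ for Quantum Spherical Spin Glasses}
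\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the limiting free energy of a quantum particle on a high dimensional sphere in a mixed $p$-spin potential, for every finite mixture and every positive temperature and mass. The limit is the maximum, over time translation invariant self overlaps, of a Crisanti--Sommers formula with operator valued paths. At every maximizer this formula reduces to the classical one dimensional formula, and the self overlap solves a Dyson equation. The free energy is therefore given by a solution of the replica equations of Cugliandolo, Grempel and da Silva Santos. For pure models with $p$ sufficiently large, we deduce that there is a first order phase transition at zero and low temperature. The proofs combine the free energy formula for constrained copies with reflection positivity.
\end{abstract}

\section{Introduction}

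The quantum spherical $p$-spin model describes a particle that moves on a sphere of large dimension in the random potential of Crisanti and Sommers \cite{CS}. Its free energy was computed with the replica method by Cugliandolo, Grempel and da Silva Santos \cite{CGS1,CGS2}. They found a glass phase with one step of replica symmetry breaking, and a transition out of this phase that becomes first order at low temperature. The model has since been a standard example of a quantum glass \cite{BC,AH}. Besides the Parisi ansatz, the computation makes two assumptions that go back to Bray and Moore \cite{BM}. The overlap of an imaginary time trajectory with itself depends only on the difference of the two times, and the overlap between different replicas does not depend on time at all.

In this paper we prove that the free energy converges and that its limit has the predicted form. Both assumptions are derived as properties of the optimizers of an exact variational formula.

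We start from the theory of copies of a spherical spin glass with constrained overlaps. For even mixtures, their free energy was bounded by Panchenko and Talagrand \cite{PT}, and it was computed and put in Crisanti--Sommers form by Ko \cite{Ko1,Ko2}. A formula without convexity assumptions was recently proved by H.-B.~Chen \cite{Chen}. The positions of the particle at $n$ imaginary times form such a system of $n$ copies. The difficulty is that the resulting variational problem is not concave in the constraint, so its invariance under time shifts does not pass to the optimizers. We recover the symmetry from inequalities that hold for each realization of the disorder.

Most rigorous work on quantum spin glasses concerns Ising spins in a transverse field. Adhikari and Brennecke \cite{AB} wrote the free energy of the quantum Sherrington--Kirkpatrick model as a limit of vector spin formulas, and Manai and Warzel \cite{MW1} obtained a Parisi formula with operator valued paths. We follow these papers in passing to vector spins by discretizing time. In \cite{MW2}, Manai and Warzel proved a simplified Parisi formula for a model modified by a self overlap correction, which removes the optimization over the self overlap, and studied a constrained version. A first order transition is known for the quantum random energy model \cite{MW3}, which corresponds to $p=\infty$. Here no correction is added and $p$ is finite. We are not aware of an earlier rigorous computation for non-quadratic quantum spherical models.

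\subsection{The Model and the Free Energy of Constrained Copies}

Let $S_N\subset\R^N$ be the sphere of radius $\sqrt N$, with uniform probability measure $\lambda_N$ and Laplace--Beltrami operator $\Delta$. Fix a polynomial $\xi(r)=\sum_{p\ge1}\gamma_p^2r^p$ and let
\[
H_N(\sigma)=\sum_{p\ge1}\frac{\gamma_p}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p\le N}g_{i_1,\dots,i_p}\sigma_{i_1}\cdots\sigma_{i_p},
\]
with independent standard Gaussian coefficients. Odd $p$ are allowed, and $p=1$ is a random external field. For an inverse mass $\Gamma>0$ and an inverse temperature $\beta>0$, the Hamiltonian on $L^2(S_N)$ and its free energy are
\begin{equation}
\cH_N=-\frac\Gamma2\Delta-H_N,\qquad F_N=\frac1N\E\log\tr e^{-\beta\cH_N}.
\end{equation}

We next state the result on classical vector spins that we need. For matrices, $|\cdot|$ is the determinant and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. A \emph{discrete path} in dimension $d$ is given by numbers and symmetric $d\times d$ matrices
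\begin{equation}\label{eq:path}
0=x_0<x_1<\dots<x_{r-1}=1,\qquad 0\le X_1\le\dots\le X_{r-1}<X_r=I .
\end{equation}
We identify it with the step function $\pi(x)=X_k$ for $x_{k-1}\le x<x_k$. With $D_k=\sum_{k\le l\le r-1}x_l(X_{l+1}-X_l)$, define
\begin{equation}\label{eq:S}
S(\pi)=\frac12\Big[\log|D_{r-1}|-\sum_{1\le k\le r-2}\frac1{x_k}\log\frac{|D_{k+1}|}{|D_k|}+\langle X_1,D_1^{-1}\rangle\Big].
\end{equation}
For a real function $\Xi$ of matrices, the Crisanti--Sommers functional and its infimum over discrete paths are
\begin{equation}\label{eq:C}
\sC(\Xi,\pi)=S(\pi)+\frac12\Big[\Xi(I)-\int_0^1\Xi(\pi(x))\,dx\Big],\qquad \sM(\Xi)=\inf_\pi\sC(\Xi,\pi).
\end{equation}
This is the functional of \cite{Ko2} in coordinates where the constraint is the identity. Let $\nu_N$ be the Haar probability measure on $\{u\in\R^{d\times N}: uu^\trans=NI\}$.

\begin{proposition}\label{prop:CS}
Let $\Xi(X)=\sum_{p\ge1}\langle A_p,X^{\otimes p}\rangle$ be a finite sum with each $A_p$ positive semidefinite. If $G_N$ is a centered Gaussian field with $\E G_N(u)G_N(u')=N\Xi(uu'^{\trans}/N)$, then
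\[
\lim_{N\to\infty}\frac1N\E\log\int e^{G_N(u)}\,d\nu_N(u)=\sM(\Xi).
\]
\end{proposition}

For copies of an even model this is the formula of \cite{Ko1,Ko2}. The general case restates the formula in the preprint \cite{Chen}, as we check in Appendix~\ref{app}.

\subsection{Operator Form of the Crisanti--Sommers Formula}

Let $\omega_k=2\pi k/\beta$. The possible self overlaps form the set
\[
\cK=\Big\{Q(\tau)=\frac1\beta\sum_{k\in\Z}\hQ_k\cos\omega_k\tau\ :\ \hQ_k=\hQ_{-k}>0,\ Q(0)=1\Big\}.
\]
In general $\hat f_k=\int_0^\beta f(\tau)\cos\omega_k\tau\,d\tau$. For $Q\in\cK$ put $y_k=\omega_k^2\hQ_k/\Gamma$ and
\begin{equation}\label{eq:E}
\sE(Q)=\frac{\beta\Gamma}8+\frac12+\frac12\log\frac{\hQ_0}{\Gamma\beta^2}-\frac12\sum_{k\ne0}(y_k-1-\log y_k)\ \in[-\infty,\infty).
\end{equation}
This term contains the entropy and the kinetic energy. To describe the disorder, write $\cas=\cos+\sin$ and define $v_\tau\in\ell^2(\Z)$ by $v_\tau(k)=(\hQ_k/\beta)^{1/2}\cas\omega_k\tau$. Then $\langle v_\tau,v_{\tau'}\rangle=Q(\tau-\tau')$. For operators $X$ on $\ell^2(\Z)$ let
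\begin{equation}
\Xi_Q(X)=\int_0^\beta\!\!\int_0^\beta\xi\big(\langle v_\tau,Xv_{\tau'}\rangle\big)\,d\tau\,d\tau'.
\end{equation}
On $\ell^2(\Z)$ we define $\sM$ by \eqref{eq:path}--\eqref{eq:C}, where $X_1,\dots,X_{r-1}$ have finitely many nonzero entries. The determinants in \eqref{eq:S} are then finite dimensional.

\begin{theo}\label{thm:main}
For every finite mixture $\xi$ and all $\beta,\Gamma>0$,
\begin{equation}\label{eq:main}
F:=\lim_{N\to\infty}F_N=\max_{Q\in\cK}\big[\sE(Q)+\sM(\Xi_Q)\big].
\end{equation}
\end{theo}

\subsection{Scalar Form of the Formula and the Dyson Equation}

Our main result is that the operator valued paths in \eqref{eq:main} reduce to a single probability measure on an interval. Let $\sP(s)$ be the limiting free energy of the classical spherical model with mixture $r\mapsto\beta^2\xi(sr)$. It is given by the one dimensional Crisanti--Sommers formula \cite{CS,Tal,WKC},
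\begin{equation}\label{eq:P}
\sP(s)=\min_\zeta\frac12\Big[\beta^2\int_0^s\zeta(t)\xi'(t)\,dt+\int_0^{q}\frac{dt}{\bar\zeta(t)}+\log\frac{s-q}s\Big],\qquad\bar\zeta(t)=\int_t^s\zeta(t')\,dt'.
\end{equation}
Here $\zeta$ is the c.d.f.\ of a probability measure on $[0,s)$, and $q<s$ is the largest point of its support. The minimizer is unique, and we denote its value of $q$ by $q(s)$. For $Q\in\cK$ with time average $s=\hQ_0/\beta$, define
\begin{equation}\label{eq:G}
\sG(Q)=\sE(Q)+\frac\beta2\int_0^\beta\big(\xi(Q(\tau))-\xi(s)\big)\,d\tau+\sP(s).
\end{equation}

\begin{theo}\label{thm:static}
Under the assumptions of Theorem~\ref{thm:main}, let $Q$ be any maximizer in \eqref{eq:main}. Then
\[
F=\sG(Q).
\]
Moreover, let $q=q(s)$, $C(\tau)=Q(\tau)-q$ and $\Sigma(\tau)=\xi'(Q(\tau))-\xi'(q)$. There is $z\in\R$ such that
\begin{equation}\label{eq:dyson}
\frac1{\hat C_k}=\frac{\omega_k^2}\Gamma+z-\hat\Sigma_k\qquad\text{for all }k\in\Z .
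\end{equation}
\end{theo}

Thus the replica symmetry breaking in the quantum formula is that of the classical model on the smaller sphere of radius $\sqrt{sN}$. For a pure model $\xi(r)=J^2r^p$ with $p\ge3$, the minimizer in \eqref{eq:P} is supported on $\{0,q\}$ \cite{CS,Tal}. In this case \eqref{eq:G} and \eqref{eq:dyson} are, up to normalization, the one step free energy and saddle point equations of \cite{CGS1,CGS2}.

\begin{rem}
We do not claim that the maximizer, or the solution of \eqref{eq:dyson}, is unique. The relevant solutions are selected by \eqref{eq:main}. One cannot simply maximize $\sG$ over $\cK$. If $\xi$ is not linear, then putting a fixed fraction of the mass of $Q$ on the modes $k=\pm1$ makes $\sG$ of order $\beta^2$ as $\beta\to\infty$, whereas $F=O(\beta)$.
\end{rem}

\subsection{The First Order Transition}

Theorem~\ref{thm:main} also determines the ground state energy. We show in Section~\ref{sec:first} that
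\begin{equation}\label{eq:gs}
-\frac1N\min\operatorname{spec}\cH_N\longrightarrow \mathsf e:=\lim_{\beta\to\infty}\frac F\beta\qquad\text{in probability.}
\end{equation}

\begin{theo}\label{thm:first}
There is $p_0$ such that the following holds for $\xi(r)=J^2r^p$ with $p\ge p_0$.
\begin{enumerate}
\item[(a)] For each $J>0$, the function $\Gamma\mapsto\mathsf e$ is not differentiable at some $\Gamma_c\in(0,\infty)$.
\item[(b)] If $\beta\Gamma$ is sufficiently large, depending on $p$, then $J\mapsto F$ is not differentiable at some $J_c\in(0,\infty)$.
\end{enumerate}
\end{theo}

A first order transition is predicted in \cite{CGS1} for all $p\ge3$. Our proof covers only large $p$.

\subsection{Outline of the Paper}

In Section~\ref{sec:copies} we approximate the quantum model by $n$ coupled classical copies, uniformly in $N$. Their free energy is a maximum over all $n\times n$ self overlap matrices.

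In Section~\ref{sec:tti} we show that this maximum is attained at a circulant matrix. We add a weak coupling that makes the interaction between the two halves of the time circle positive definite. The Gaussian domination argument of \cite{FSS,FILS} says that translating one half cannot increase the partition function. We apply the same argument to rotations that mix the copies within one half. This forces the matrix of overlaps between the halves to be symmetric, and these symmetries generate the time shifts. Theorem~\ref{thm:main} follows as $n\to\infty$.

In Section~\ref{sec:static} we use the infrared bound to show that, at a maximizer, a weak random field acting on a mode $k\ne0$ raises the free energy by its annealed value. This is possible only if minimizing paths vanish on that mode, which gives Theorem~\ref{thm:static}. Theorem~\ref{thm:first} is proved in Section~\ref{sec:first}.

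We use two properties of $\sM$ throughout. First, by definition,
\begin{equation}\label{eq:lip}
|\sM(\Xi)-\sM(\Xi')|\le\sup_{0\le X\le I}|\Xi(X)-\Xi'(X)|.
\end{equation}
Second, suppose that $\Xi$ is as in Proposition~\ref{prop:CS} and depends only on a finite principal block of $X$. Then $\sM(\Xi)$ can be computed with paths supported on that block. Indeed, adding rows to $u$ on which $G_N$ does not depend does not change the free energy. Constants $K$ and $c$ are positive, do not depend on $N$, and may change from line to line.

\section{Reduction to Finitely Many Copies}\label{sec:copies}

Let $n=2m+1\ge3$, $\delta=\beta/n$ and $\kappa=1/(\Gamma\delta)$. The copies $\sigma_j\in S_N$ are indexed by $j\in\Z/n\Z$. Let $\cR_n$ be the set of positive definite $n\times n$ matrices with unit diagonal. For $R\in\cR_n$ define
\begin{align}
\Xi_R(X)&=\delta^2\sum_{j,k}\xi\big((R^{1/2}XR^{1/2})_{jk}\big),\notag\\
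V_n(R)&=\frac12\log|R|+\kappa\sum_j(R_{j,j+1}-1)-n\,a(\kappa)+\sM(\Xi_R),\label{eq:V}
\end{align}
where
\begin{equation}\label{eq:a}
a(\kappa)=\max_{|r|<1}\Big[\kappa(r-1)+\frac12\log(1-r^2)\Big]=-\frac12-\frac12\log\kappa-\frac1{8\kappa}+O(\kappa^{-2}).
\end{equation}
The function $V_n$ is continuous and tends to $-\infty$ as $|R|\to0$, so it attains its maximum. In this section we prove the following.

\begin{lem}\label{lem:copies}
$\displaystyle\lim_{n\to\infty}\limsup_{N\to\infty}\big|F_N-\max_{\cR_n}V_n\big|=0$.
\end{lem}

By the standard bound on the injective norm of a Gaussian tensor, with probability tending to one
\begin{equation}\label{eq:good}
\sup_{\|\sigma\|\le\sqrt N}\|\nabla^iH_N(\sigma)\|_{\mathrm{op}}\le KN^{1-i/2},\qquad i=0,1,2 .
\end{equation}
We work on this event and write $H=H_N$ and $\cL=-\frac\Gamma2\Delta$. On spherical harmonics of degree $l$, the operator $\cL$ has the eigenvalue $\cL_l=\Gamma l(l+N-2)/(2N)$, which is at least $\Gamma l/4$ for $N\ge4$. Its multiplicity $d_l$ is at most the number of monomials of degree $l$, so
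\begin{equation}\label{eq:count}
\sum_ld_le^{-cl}\le(1-e^{-c})^{-N}\qquad\text{for all }c>0.
\end{equation}

\subsection{Discretizing the Potential}

Let $Z(\Gamma)=\tr e^{-\beta\cH_N}$ and $Y_n(\Gamma)=\tr(e^{-\delta\cL}e^{\delta H})^n$. We claim that for $\delta<1/2$,
\begin{equation}\label{eq:trotter}
|\log Z(\Gamma)-\log Y_n(\Gamma)|\le K\delta N,
\end{equation}
with $K$ independent of $n$ and locally uniform in $\Gamma$.

Let $\mathsf P$ be the measure on Brownian loops of duration $\beta$ with generator $-\cL$ and total mass $\tr e^{-\beta\cL}\ge1$. By the Feynman--Kac formula, $Z=\mathsf Pe^{A}$ and $Y_n=\mathsf Pe^{A_n}$, where $A=\int_0^\beta H(\sigma(\tau))\,d\tau$ and $A_n=\delta\sum_jH(\sigma(j\delta))$. Integration by parts on each time step gives
\[
\frac{A-A_n}\delta=\int_0^\beta\big(\lceil\tau/\delta\rceil-\tau/\delta\big)\,dH(\sigma(\tau))=I_1+I_2,
\]
where we have split the integral at time $m\delta$. On either of the two intervals, $\mathsf P$ has density at most $\tr e^{-\beta\cL/3}\le e^{KN}$ with respect to stationary Brownian motion. Under the latter, the drift of $H(\sigma(\tau))$ and the rate of its quadratic variation are bounded by $KN$, by \eqref{eq:good}. The integrand lies in $[0,1]$, so $\mathsf Pe^{\pm2I_i}\le e^{KN}$. By the Cauchy--Schwarz inequality, $\mathsf Pe^{\pm(A-A_n)/\delta}\le e^{KN}$. Since $|A|\le KN$, H\"older's inequality gives
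\[
Y_n\le\big(\mathsf Pe^{A/(1-\delta)}\big)^{1-\delta}\big(\mathsf Pe^{(A_n-A)/\delta}\big)^\delta\le e^{K\delta N}Z .
\]
Exchanging $A$ and $A_n$ proves \eqref{eq:trotter}.

\subsection{Replacing the Heat Kernel}

Let $T$ be the operator on $L^2(\lambda_N)$ with kernel $c_N^{-1}e^{-\kappa\|\sigma-\sigma'\|^2/2}$, normalized so that $T1=1$. Laplace's method gives $N^{-1}\log c_N\to a(\kappa)$. Define a measure on $S_N^n$ by
\[
d\mu=\prod_jT(\sigma_j,\sigma_{j+1})\,e^{\delta H(\sigma_j)}\,d\lambda_N(\sigma_j),
\]
and let $Z_n=\tr(Te^{\delta H})^n$ be its total mass. We claim that for each $\eta\in(0,1/2)$, if $n$ and $N$ are large enough, then
\begin{equation}\label{eq:sandwich}
Y_n((1+\eta)\Gamma)\le Z_n\le2^n\,Y_n((1-\eta)\Gamma).
\end{equation}

By the Funk--Hecke formula, the eigenvalue of $T$ in degree $l$ is the ratio of modified Bessel functions $t_l=I_{l+N/2-1}(\kappa N)/I_{N/2-1}(\kappa N)$. The inequalities of Amos \cite{Amos} imply
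\begin{equation}\label{eq:amos}
\arsinh\frac\nu x\le\log\frac{I_\nu(x)}{I_{\nu+1}(x)}\le\arsinh\frac{\nu+1}x\qquad(\nu\ge0,\ x>0).
\end{equation}
The upper bound gives $-\log t_l\le\Gamma\delta\,l(l+N-1)/(2N)\le(1+\eta)\delta\cL_l$. Hence $T\ge e^{-(1+\eta)\delta\cL}$. In terms of the Schatten norm, $Z_n^{1/n}=\|e^{\delta H/2}Te^{\delta H/2}\|_n$, and this norm is monotone on positive operators. This proves the first inequality in \eqref{eq:sandwich}.

For the second, we use the lower bound in \eqref{eq:amos}. Since $n\arsinh(y/n)\ge\arsinh y$, it gives $t_l^n\le e^{-cl}$ with $c=\arsinh(\beta\Gamma/4)$. By \eqref{eq:count}, for any $L>0$,
\[
\sum_{l>LN}d_lt_l^n\le e^{-cLN/2}(1-e^{-c/2})^{-N}.
\]
Choose $L$, independently of $n$, so that this is at most $e^{-2\beta\max|H|}$. For $l\le LN$ the arguments of $\arsinh$ are at most $\Gamma\delta(L+1)$. Therefore $t_l\le e^{-(1-\eta)\delta\cL_l}$ for these $l$ once $n$ and $N$ are large. The triangle inequality now gives
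\[
Z_n^{1/n}\le Y_n((1-\eta)\Gamma)^{1/n}+e^{-\delta\max|H|}\le2\,Y_n((1-\eta)\Gamma)^{1/n}.
\]

\subsection{Fixing the Self Overlap}

Let $R(\sigma)=(\sigma_j\cdot\sigma_k/N)_{j,k}$. Under $\lambda_N^{\otimes n}$ this matrix has density $e^{o(N)}|R|^{(N-n-1)/2}$ on $\cR_n$. Conditionally on $R(\sigma)=R$, we have $\sigma=R^{1/2}u$ with $u\sim\nu_N$; see \cite[Section~6.1]{Chen}. Hence
\begin{equation}\label{eq:dis}
\int f\,d\mu=\int_{\cR_n}e^{NV_{n,N}(R)}\langle f\rangle_R\,dR
\end{equation}
for a random function $V_{n,N}$. Here $\langle\cdot\rangle_R$ is the average of $f(R^{1/2}u)$ under the Gibbs measure with reference measure $\nu_N$ and Hamiltonian $\delta\sum_jH((R^{1/2}u)_j)$.

This Hamiltonian has covariance function $\Xi_R$. By Proposition~\ref{prop:CS} and Gaussian concentration, its free energy converges in probability to $\sM(\Xi_R)$. By \eqref{eq:good}, these free energies are bounded and uniformly equicontinuous in $R$. Consequently $V_{n,N}\to V_n$ in probability, locally uniformly, and $V_{n,N}\le K+\frac14\log|R|$ for large $N$. For every nonempty open $U\subset\cR_n$ and every linear function $\phi$, Laplace's method gives
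\begin{equation}\label{eq:laplace}
\frac1N\log\int_{\{R(\sigma)\in U\}}e^{N\phi(R(\sigma))}\,d\mu\longrightarrow\sup_U\,(V_n+\phi)\qquad\text{in probability.}
\end{equation}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
The function $N^{-1}\log Z(\Gamma)$ is convex in $\Gamma$ and locally bounded, uniformly in $N$. It is therefore locally Lipschitz, uniformly in $N$. By \eqref{eq:trotter} and \eqref{eq:sandwich}, $|\log Z-\log Z_n|\le K(\eta+\delta)N+n$. By \eqref{eq:laplace}, $N^{-1}\log Z_n\to\max V_n$ in probability. Finally, $\log Z$ is a $\beta\sqrt{N\xi(1)}$-Lipschitz function of the Gaussian coefficients, so $N^{-1}\log Z-F_N\to0$ in probability.
\end{proof}

\section{Time Translation Invariance of the Self Overlap}\label{sec:tti}

The main step in the proof of Theorem~\ref{thm:main} is the following.

\begin{lem}\label{lem:circ}
The maximum of $V_n$ is attained at a circulant matrix.
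\end{lem}

\subsection{Reflection Positivity}

\begin{lem}\label{lem:rp}
Let $A$ be a positive definite $m\times m$ matrix and $\rho$ a nonzero finite measure on $S_N^m$. Let $\langle\cdot\rangle$ be the average under the probability measure proportional to $\exp(\sum_{j,k}A_{jk}\sigma_j\cdot\sigma'_k)\,d\rho(\sigma)\,d\rho(\sigma')$. There is $K$, depending only on $A$, such that for all $j,k\le m$, $h\in\R^N$ and $t\in\R$,
\begin{align}
\big\langle\exp h\cdot(\sigma_j-\sigma_j')\big\rangle&\le e^{K\|h\|^2},\label{eq:rp1}\\
\big\langle\exp t(\sigma_j\cdot\sigma_k'-\sigma_k\cdot\sigma_j')\big\rangle&\le e^{Kt^2N}.\label{eq:rp2}
\end{align}
\end{lem}

\begin{proof}
Put $x=A^{1/2}\sigma$ and $y=A^{1/2}\sigma'$, which lie in $\R^{m\times N}$. Their joint law is proportional to $e^{-\|x-y\|^2/2}d\tilde\rho(x)\,d\tilde\rho(y)$ for a finite measure $\tilde\rho$. The Gaussian kernel defines a positive semidefinite form on measures, and this form is invariant under every isometry $g$ of $\R^{m\times N}$. The Cauchy--Schwarz inequality for $\tilde\rho$ and its image under $g$ gives
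\[
\Big\langle\exp\Big(\frac12\|x-y\|^2-\frac12\|x-gy\|^2\Big)\Big\rangle\le1 .
\]
For the translation $gy=y+f$, this says $\langle e^{f\cdot(x-y)}\rangle\le e^{\|f\|^2/2}$. The choice $f=A^{-1/2}e_jh^\trans$ proves \eqref{eq:rp1}.

Next take the rotation $gy=e^My$, where $M=tA^{-1/2}(e_je_k^\trans-e_ke_j^\trans)A^{-1/2}$ is antisymmetric. We get $\langle\exp x\cdot(e^M-I)y\rangle\le1$. The exponent in \eqref{eq:rp2} is $x\cdot My$. Since $\|e^M-I-M\|_{\mathrm{op}}\le\|M\|_{\mathrm{op}}^2/2$ and $\|x\|\|y\|\le KN$, this proves \eqref{eq:rp2}.
\end{proof}

\subsection{Adding a Positive Definite Coupling}

Under $\mu$ only neighbouring copies interact, so the matrix that couples the two halves of the circle is degenerate. We remove the degeneracy with a weak long range coupling.

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
For $1\le d\le n-1$ let $b(d)=\int_0^1(t^d+t^{n-d})\,dt$, and view $b$ as an even function on the nonzero residues modulo $n$. For $\eps>0$ put
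\[
\phi(R)=\frac\eps2\sum_{j\ne k}b(j-k)R_{jk},
\]
and let $\langle\cdot\rangle$ be the average under the normalization of $e^{N\phi(R(\sigma))}d\mu$.

Fix the disorder and condition on $\sigma_0$. The law of the pair $(\sigma_j)_{1\le j\le m}$, $(\sigma_{-j})_{1\le j\le m}$ is then of the form in Lemma~\ref{lem:rp}, with
\[
A_{jk}=\eps\,b(j+k)+\kappa\,1_{\{j=k=m\}} .
\]
The measure $\rho$ contains the potential, the couplings within one half and the coupling to $\sigma_0$. The matrix $A$ is a sum of three Gram matrices, one of which is the positive definite matrix $\eps\int_0^1t^jt^k\,dt$. We apply \eqref{eq:rp2}, and also \eqref{eq:rp1} with $h=\pm t\sigma_0$. Since $\langle\cdot\rangle$ is invariant under cyclic shifts of the copies, we obtain
\[
\big\langle\exp tN\big(R(\sigma)_{i+j,i-k}-R(\sigma)_{i+k,i-j}\big)\big\rangle\le e^{Kt^2N}
\]
for all $i$, all $0\le j,k\le m$ and all $t\in\R$.

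Let $R$ maximize $V_n+\phi$. If $R_{i+j,i-k}\ne R_{i+k,i-j}$, then by Chebyshev's inequality some neighbourhood of $R$ has probability at most $e^{-cN}$ under $\langle\cdot\rangle$. This contradicts \eqref{eq:laplace}. So these entries are equal. Taking $k=j+1$, we get $R_{l+d,l}=R_{l+d+1,l+1}$ for all $l$ and all odd $d=2j+1\le n-2$. For any $1\le d\le n-1$, one of $d$ and $n-d$ is odd. Since $R$ is symmetric, it is circulant. Any limit point of these maximizers as $\eps\to0$ is a circulant maximizer of $V_n$.
\end{proof}

\subsection{The Limit of Infinitely Many Copies}

A circulant $R\in\cR_n$ can be written as $R_{jl}=Q^n((j-l)\delta)$, where $Q^n(\tau)=\beta^{-1}\sum_{|k|\le m}\hQ^n_k\cos\omega_k\tau$. The coefficients are positive, even in $k$, and sum to $\beta$. The orthogonal matrix $O_{jk}=n^{-1/2}\cas(2\pi jk/n)$ diagonalizes $R$, with eigenvalues $\hQ_k^n/\delta$. Put
\[
\Omega_k=\frac2\delta\sin\frac{\pi|k|}n,\qquad y^n_k=\frac{\Omega_k^2\hQ^n_k}\Gamma .
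\]
Then $\frac2\pi|\omega_k|\le\Omega_k\le|\omega_k|$ for $|k|\le m$, and $\Omega_k\to|\omega_k|$ as $n\to\infty$. Using $\prod_{0<|k|\le m}\delta^2\Omega_k^2=n^2$, we find
\[
\kappa\sum_j(R_{j,j+1}-1)=-\frac12\sum_{0<|k|\le m}y^n_k,\qquad
\log|R|=\sum_{0<|k|\le m}\log y^n_k+\log\frac{\hQ^n_0}{\Gamma\beta^2}-n\log\kappa .
\]
Let $\sE_n(Q^n)$ be the expression \eqref{eq:E} with $\hQ_0^n$ and $y_k^n$, summed over $0<|k|\le m$. By \eqref{eq:a},
\begin{equation}\label{eq:Vn}
V_n(R)=\sE_n(Q^n)+\sM(\Xi^n)+O(1/n),\qquad\Xi^n(X)=\delta^2\sum_{j,l}\xi\big(\langle v^n_{j\delta},Xv^n_{l\delta}\rangle\big).
\end{equation}
Here $v_\tau^n$ is defined from $Q^n$ as $v_\tau$ was from $Q$, and the error does not depend on $R$. We have used that $\Xi^n(X)=\Xi_R(OXO^\trans)$ and that $S$ is invariant under orthogonal conjugation.

If $\hQ^n\to\hQ$ in $\ell^1(\Z)$, then $v^n_\tau\to v_\tau$ uniformly in $\tau$. Since $\tau\mapsto v_\tau$ is continuous,
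\begin{equation}\label{eq:unif}
\sup_{0\le X\le I}|\Xi^n(X)-\Xi_Q(X)|\to0,
\end{equation}
and $\sM(\Xi^n)\to\sM(\Xi_Q)$ by \eqref{eq:lip}.

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q\in\cK$ satisfy $\sE(Q)>-\infty$. An example is $\hQ_k=1/(\omega_k^2/\Gamma+z)$ with a suitable $z>0$. The $y_k$ are then bounded. Define
\begin{equation}\label{eq:recovery}
\hQ^n_k=\frac{\Gamma y_k}{\Omega_k^2}\quad(0<|k|\le m),\qquad\hQ_0^n=\beta-\sum_{0<|k|\le m}\hQ_k^n .
\end{equation}
By dominated convergence $\hQ^n\to\hQ$ in $\ell^1$, so for large $n$ these coefficients define a circulant matrix $R^n\in\cR_n$. Since $y_k^n=y_k$, equation \eqref{eq:Vn} gives
\begin{equation}\label{eq:lower}
V_n(R^n)\to\sE(Q)+\sM(\Xi_Q).
\end{equation}

Conversely, let $Q^n$ correspond to a circulant maximizer of $V_n$, which exists by Lemma~\ref{lem:circ}. The maxima are bounded below by \eqref{eq:lower}, and the path $\pi=0$ shows that $\sM(\Xi^n)\le\beta^2\xi(1)/2$. So $\sE_n(Q^n)$ is bounded below. As $\hQ_0^n\le\beta$, this implies $\hQ_0^n\ge c$ and $c\le y_k^n\le K$, uniformly in $n$ and $k$. In particular $\hQ_k^n\le K/k^2$. Every subsequence therefore has a further subsequence along which $\hQ^n$ converges in $\ell^1$ to the coefficients of some $Q^*\in\cK$. Along it, Fatou's lemma and \eqref{eq:unif} give
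\[
\limsup\,\max V_n\le\sE(Q^*)+\sM(\Xi_{Q^*}).
\]
Together with \eqref{eq:lower}, this shows that the maximum in \eqref{eq:main} is attained and equals $\lim_n\max V_n$. Lemma~\ref{lem:copies} completes the proof.
\end{proof}

\section{Reduction to the Scalar Functional}\label{sec:static}

Throughout this section $Q$ is a maximizer in \eqref{eq:main} and $s=\hQ_0/\beta$. We first show that minimizing paths concentrate on the constant mode.

\begin{lem}\label{lem:static}
If $\sC(\Xi_Q,\pi^i)\to\sM(\Xi_Q)$, then $\int_0^1\pi^i(x)_{kk}\,dx\to0$ for every $k\ne0$.
\end{lem}

\subsection{The Infrared Bound}

Let $\langle\cdot\rangle$ be the average under $\mu/Z_n$. For every realization of the disorder and all $f_j\in\R^N$, we have the Gaussian domination bound of \cite{FSS},
\begin{equation}\label{eq:gd}
\Big\langle\exp\kappa\sum_jf_j\cdot(\sigma_{j+1}-\sigma_j)\Big\rangle\le\exp\frac\kappa2\sum_j\|f_j\|^2 .
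\end{equation}
We recall its proof. Let $\psi_\sigma\in L^2(\R^N)$ be the unit vector proportional to $e^{-\kappa\|\cdot-\sigma\|^2}$, and let $U_f$ be the translation with $U_f\psi_\sigma=\psi_{\sigma-f}$. Then $\langle\psi_\sigma,U_f\psi_{\sigma'}\rangle=e^{-\kappa\|\sigma'-\sigma-f\|^2/2}$. The operator $B=\int\psi_\sigma\otimes\psi_\sigma\,e^{\delta H(\sigma)}d\lambda_N(\sigma)$ is positive and trace class. The ratio of the left side of \eqref{eq:gd} to the right side is $\tr\prod_j(BU_{f_j})/\tr B^n$. This is at most one by H\"older's inequality for Schatten norms.

Fix $k\ne0$, and let $Q^n$ and $R^n$ be given by \eqref{eq:recovery}, with $n$ large. Define
\[
w(\sigma)=(\delta/\hQ^n_k)^{1/2}\sum_jO_{jk}\sigma_j .
\]
Configurations with $R(\sigma)=R^n$ are parametrized by $\sigma_j=\sum_{|l|\le m}v^n_{j\delta}(l)u_l$ with $uu^\trans=NI$, and for these $w(\sigma)=u_k$. In \eqref{eq:gd} take
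\[
f_j=\frac{(\delta/\hQ_k^n)^{1/2}}{\kappa\delta^2\Omega_k^2}\,(O_{j+1,k}-O_{jk})\,h,\qquad h\in\R^N.
\]
Since $2O_{jk}-O_{j+1,k}-O_{j-1,k}=\delta^2\Omega_k^2O_{jk}$, summation by parts gives $\langle e^{h\cdot w(\sigma)}\rangle\le e^{\|h\|^2/(2y_k)}$.

We transfer this bound to the constrained measure. Put $\eta_n=\max V_n-V_n(R^n)+1/n$. Because $Q$ is a maximizer, $\eta_n\to0$ by \eqref{eq:lower}. Let $\|h\|\le\sqrt N$. By \eqref{eq:good}, moving $R$ within a small neighbourhood of $R^n$ changes $\delta\sum_jH((R^{1/2}u)_j)+h\cdot w(R^{1/2}u)$ by an arbitrarily small multiple of $N$, uniformly in $u$ and $h$. We restrict the integral \eqref{eq:dis} to such a neighbourhood and use $N^{-1}\log Z_n\to\max V_n$. It follows that, with probability tending to one as $N\to\infty$,
\begin{equation}\label{eq:transfer}
\langle e^{h\cdot u_k}\rangle_{R^n}\le\exp\Big(\frac{\|h\|^2}{2y_k}+\eta_nN\Big)\qquad\text{for all }\|h\|\le\sqrt N.
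\end{equation}

\subsection{Adding a Random Field}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
Let $g\in\R^N$ be an independent standard Gaussian vector. For $t\in(0,1]$ put $Y=\langle e^{\sqrt t\,g\cdot u_k}\rangle_{R^n}$. Then $\E_gY=e^{tN/2}$. On the event \eqref{eq:transfer}, with $u'$ a second replica,
\[
\frac{\E_gY^2}{(\E_gY)^2}=\langle e^{t\,u_k\cdot u_k'}\rangle_{R^n}\le e^{\alpha N},\qquad\alpha=\frac{t^2}{2y_k}+\eta_n .
\]
By the Paley--Zygmund inequality, $Y\ge\frac12\E_gY$ with probability at least $\frac14e^{-\alpha N}$. Since $\log Y$ is $\sqrt{tN}$-Lipschitz in $g$, Gaussian concentration implies
\[
\E_g\log Y\ge\frac{tN}2-\log2-\sqrt{2tN(\alpha N+\log4)} .
\]
Off the event \eqref{eq:transfer}, $\E_g\log Y\ge0$ by Jensen's inequality.

The field $g$ adds the term $tX_{kk}$ to the covariance function $\Xi^n$. By Proposition~\ref{prop:CS},
\[
\sM(\Xi^n+tX_{kk})-\sM(\Xi^n)=\lim_{N\to\infty}\frac1N\E\log Y\ge\frac t2-\sqrt{2t\alpha}.
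\]
Letting $n\to\infty$ and using \eqref{eq:unif}, we obtain, for every discrete path $\pi$,
\[
\sM(\Xi_Q)+\frac t2-\frac{t^{3/2}}{\sqrt{y_k}}\le\sM(\Xi_Q+tX_{kk})\le\sC(\Xi_Q,\pi)+\frac t2-\frac t2\int_0^1\pi(x)_{kk}\,dx .
\]
Hence $\limsup_i\int_0^1\pi^i(x)_{kk}\,dx\le2\sqrt{t/y_k}$. Now let $t\to0$.
\end{proof}

\subsection{Critical Point Equations}

We separate the contribution of the constant mode. Define
\[
\Xi^s(X)=\beta^2\xi(sX_{00}),\qquad\Xi_Q^\perp=\Xi_Q-\Xi^s,\qquad\sC_0(s,\pi)=\sC(\Xi^s,\pi).
\]
Then
\begin{equation}\label{eq:split}
\sC(\Xi_Q,\pi)=\sC_0(s,\pi)+\frac12\Xi_Q^\perp(I)-\frac12\int_0^1\Xi_Q^\perp(\pi(x))\,dx,
\end{equation}
and $\frac12\Xi_Q^\perp(I)$ is the middle term of \eqref{eq:G}. Since $\Xi^s$ depends on one entry of $X$, Proposition~\ref{prop:CS} gives $\inf_\pi\sC_0(s,\pi)=\sP(s)$. This infimum may be restricted to paths supported on the entry $(0,0)$, and $\Xi_Q^\perp$ vanishes along such paths.

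\begin{lem}\label{lem:P}
The function $\sP$ is differentiable, and with $q=q(s)$,
\begin{equation}\label{eq:Pprime}
2\sP'(s)=\frac1{s-q}-\frac1s+\beta^2\big(\xi'(s)-\xi'(q)\big).
\end{equation}
If $\sC_0(s,\pi^i)\to\sP(s)$, then $\partial_s\sC_0(s,\pi^i)\to\sP'(s)$.
\end{lem}

\begin{proof}
The classical free energy is convex in the vector of coefficients $(\beta\gamma_ps^{p/2})_p$. By the Crisanti--Sommers formula it is also a minimum of smooth functions of this vector. It is therefore differentiable. Its derivative in $s$ can be computed from \eqref{eq:P} with the minimizing measure held fixed:
\[
2\sP'(s)=\beta^2\xi'(s)-\int_0^q\frac{dt}{\bar\zeta(t)^2}+\frac1{s-q}-\frac1s .
\]
By the optimality condition for \eqref{eq:P} \cite[Section~2]{Tal}, the minimizing measure is supported on the maximizers of the primitive of $\Psi(t)=\beta^2\xi'(t)-\int_0^t\bar\zeta^{-2}$. This gives $\Psi(q)=0$ if $q>0$. If $q=0$, it gives $\Psi(0)\le0$, while $\Psi(0)=\beta^2\xi'(0)\ge0$. This proves \eqref{eq:Pprime}.

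The second derivative $\partial_s^2\sC_0$ is locally bounded, uniformly in $\pi$. So for small $\eps>0$,
\[
\sP(s\pm\eps)\le\sC_0(s,\pi^i)\pm\eps\,\partial_s\sC_0(s,\pi^i)+K\eps^2 .
\]
The last claim follows by letting $i\to\infty$ and then $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Suppose that $0\le X^i\le I$ and $X^i_{kk}\to0$ for each $k\ne0$. Then $X^iv\to0$ for every $v\in\ell^2(\Z)$ with $v(0)=0$, and so
\begin{equation}\label{eq:compact}
\langle v,X^iv'\rangle-X^i_{00}\,v(0)v'(0)\to0
\end{equation}
uniformly for $v,v'$ in compact sets. Since $v_\tau(0)=\sqrt s$, this gives $\Xi_Q^\perp(X^i)\to0$.

Let $\pi^i$ be a minimizing sequence for $\sC(\Xi_Q,\cdot)$. By Lemma~\ref{lem:static}, $\Xi_Q^\perp(\pi^i(x))\to0$ in measure, so the last term of \eqref{eq:split} tends to zero. Hence $\sM(\Xi_Q)\ge\sP(s)+\frac12\Xi_Q^\perp(I)$. Paths supported on the entry $(0,0)$ give the reverse inequality. This proves $F=\sG(Q)$. It also shows that $\sC_0(s,\pi^i)\to\sP(s)$.

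To derive \eqref{eq:dyson}, let $(\alpha_k)$ be an even, finitely supported sequence with sum zero. Define $Q^\eps\in\cK$ for small $|\eps|$ by $\hQ_k^\eps=\hQ_k+\eps\alpha_k$. Only finitely many coordinates of the vectors $v^\eps_\tau$ depend on $\eps$. The first two derivatives of $\eps\mapsto\sC(\Xi_{Q^\eps},\pi)$ are therefore bounded uniformly in $\pi$.

Choose paths $\pi^\eps$ with $\sC(\Xi_{Q^\eps},\pi^\eps)\le\sM(\Xi_{Q^\eps})+\eps^2$. As $\eps\to0$ they are minimizing for $\sC(\Xi_Q,\cdot)$, and hence for $\sC_0(s,\cdot)$. Let $\partial$ denote the derivative at $Q$ in the direction $(\alpha_k)$, with the path held fixed. Taylor's formula gives
\[
\sM(\Xi_{Q^\eps})\ge\sM(\Xi_Q)+\eps\,\partial\sC(\Xi_Q,\pi^\eps)-K\eps^2 .
\]
We compute the derivative from \eqref{eq:split}. By Lemma~\ref{lem:P}, the derivative of the first term tends to $\sP'(s)\alpha_0/\beta$. The derivative of the last term tends to zero, by Lemma~\ref{lem:static} and \eqref{eq:compact} applied to the vectors $v_\tau$ and $\partial v_\tau$. Therefore
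\[
\sE(Q^\eps)+\sM(\Xi_{Q^\eps})\ge F+\eps\,\partial\sG(Q)-o(|\eps|).
\]
The left side is at most $F$, and $\eps$ can have either sign. So $\partial\sG(Q)=0$.

Differentiating \eqref{eq:G}, we get $\partial\sG(Q)=\frac12\sum_k\alpha_kz_k$, where
\[
z_k=\frac1{\hQ_k}-\frac{\omega_k^2}\Gamma+\hat\Sigma_k\quad(k\ne0),\qquad
z_0=\frac1{\hQ_0}+\int_0^\beta\big(\xi'(Q(\tau))-\xi'(s)\big)\,d\tau+\frac2\beta\sP'(s).
\]
For $k\ne0$ we have $\hQ_k=\hat C_k$. Since $\hat C_0=\beta(s-q)$, equation \eqref{eq:Pprime} gives $z_0=1/\hat C_0+\hat\Sigma_0$. The sequence $(z_k)$ is even and orthogonal to every admissible $(\alpha_k)$, so it is equal to a constant $z$. This is \eqref{eq:dyson}.
\end{proof}

\section{The First Order Transition in Pure Models}\label{sec:first}

We first prove \eqref{eq:gs}, which holds for every finite mixture. Let $\lambda=-\min\operatorname{spec}\cH_N$. For $\beta>1$,
\[
\beta\lambda\le\log\tr e^{-\beta\cH_N}\le(\beta-1)\lambda+\log\tr e^{-\cH_N}.
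\]
The function $F/\beta$ is nonincreasing in $\beta$, and it is nonnegative by the constant trial function. So it has a limit, and \eqref{eq:gs} follows from Theorem~\ref{thm:main} and Gaussian concentration.

From now on $\xi(r)=J^2r^p$. Let $E$ be the limit of $N^{-1}\max_{S_N}H_N$ for $J=1$ \cite{ChSe}. Sudakov's minoration, applied to $(cp)^{N/2}$ points with overlaps at most $1-1/p$ in absolute value, gives $E\ge c\sqrt{\log p}$. The free energy depends only on $\beta\Gamma$ and $\beta J$, so we may fix
\[
\Gamma=E/p .
\]
We study the convex function $f(J)=F/\beta\ge0$. For $Q\in\cK$ we write $M_Q(J)=\sM(\Xi_Q)/\beta$.

\subsection{A Localized Trial State}

\begin{lem}\label{lem:trial}
For all $p\ge2$ and $\beta>0$, we have $f(1)\ge3E/8$.
\end{lem}

\begin{proof}
Let $\sigma^*$ maximize $H$ on $S_N$, and let $\psi>0$ be the unit vector in $L^2(\lambda_N)$ with $\psi^2\propto e^{\kappa\sigma\cdot\sigma^*}$. In this proof $\kappa=t/(1-t^2)$ and $t=(1-1/p)^{1/2}$. Integrating a spherical harmonic of degree $l$ against $\psi^2$ gives $t_l$ times its value at $\sigma^*$. By \eqref{eq:amos}, $t_l\to t^l$ as $N\to\infty$. Jensen's inequality then gives
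\[
\frac\Gamma2\int\|\nabla\psi\|^2d\lambda_N=\frac{\Gamma\kappa^2N}8\int\Big(1-\frac{(\sigma\cdot\sigma^*)^2}{N^2}\Big)\psi^2\,d\lambda_N\le\frac{\Gamma\kappa^2N}8(1-t_1^2)\le\frac{EN}8+o(N).
\]

Let $H'$ be the component of $H$ in the spherical harmonics of degree less than $p$. Expand $r^p$ in the Gegenbauer polynomials of $S_N$, normalized to equal one at $r=1$. The coefficients sum to one and the top coefficient tends to one, so $H'$ has variance $o(N)$. By Bernstein's inequality on great circles, $\max|H'|$ is at most twice its maximum over a net of angular mesh $1/(2p)$. Such a net has at most $(Kp)^N$ points, so $\E\max|H'|=o(N)$. Therefore $\E\int H\psi^2d\lambda_N=t^pEN+o(N)$, and $t^p\ge1/2$. The lemma follows from $\log\tr e^{-\beta\cH_N}\ge-\beta\langle\psi,\cH_N\psi\rangle$.
\end{proof}

\subsection{A Dichotomy for the Self Overlap}

Let $P$ be a finite symmetric set of modes, and denote the corresponding projection by $P$ as well. Put $\rho=\|Pv_\tau\|^2=\beta^{-1}\sum_{k\in P}\hQ_k$. By Proposition~\ref{prop:CS}, $\sM(\Xi_Q(P\cdot P))$ is the limiting free energy of
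\[
u\mapsto\int_0^\beta H\Big(\sum_{k\in P}v_\tau(k)u_k\Big)\,d\tau .
\]
The argument of $H$ has norm $\sqrt{\rho N}$. This free energy is therefore convex in $J$ and lies in $[0,\beta JE\rho^{p/2}]$. Letting $P$ increase to $\Z$ and using \eqref{eq:lip}, we see that
\begin{equation}\label{eq:MQ}
M_Q\text{ is convex}\qquad\text{and}\qquad0\le M_Q(J)\le JE\quad(J\ge0).
\end{equation}
Restricting the infimum in \eqref{eq:C} to paths supported on $P$ gives
\begin{equation}\label{eq:cut}
\sM(\Xi_Q)\le\beta JE\rho^{p/2}+\frac12\big(\Xi_Q(I)-\Xi_Q(P)\big).
\end{equation}

\begin{lem}\label{lem:dich}
There is an absolute constant $b\in(0,1/4)$ such that the following holds if $p$ is large enough and $\beta\ge\beta_0(p)$. Every $Q\in\cK$ satisfies
\[
\sE(Q)\le-\beta bE\qquad\text{or}\qquad M_Q(2)\le bE/2 .
\]
\end{lem}

\begin{proof}
Choose $W\ge1$ so large that $b=1/(12288W)$ satisfies $2e^{-W/2}\le b/4$. Put
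\[
\omega=\frac E{64W}=192\,bE,\qquad\theta=\frac{2E}{\omega^2}=\frac{2(64W)^2}E .
\]
For large $p$ we have $2\theta\le bE/4$ and $\Gamma\le\omega/24$. For large $\beta$ there are at least $\beta\omega/4$ modes with $\omega\le|\omega_k|\le2\omega$, and $1+\log(\hQ_0/(\Gamma\beta^2))\le0$.

Suppose that $y_k\notin[1/2,2]$ for at least half of these modes. Each such mode has $y_k-1-\log y_k>1/6$. Then
\[
\frac{\sE(Q)}\beta\le\frac\Gamma8-\frac\omega{96}\le-\frac\omega{192}=-bE .
\]

Otherwise, at least $\beta\omega/8$ modes satisfy $p\hQ_k=Ey_k/\omega_k^2\in[E/(8\omega^2),\theta]$. Let $P=\{k:p\hQ_k>\theta\}$. These modes lie outside $P$, so
\[
1-\rho\ge\frac\omega8\cdot\frac E{8\omega^2p}=\frac Wp,\qquad\rho^{p/2}\le e^{-W/2}.
\]
Let $k_1,\dots,k_p$ be independent integers with law $(\hQ_k/\beta)_k$. Expanding $Q^p$ in Fourier series,
\[
\Xi_Q(I)-\Xi_Q(P)=J^2\beta^2\,\mathbb P\big(k_1+\dots+k_p=0,\ k_i\notin P\text{ for some }i\big)\le J^2\beta p\max_{k\notin P}\hQ_k\le J^2\beta\theta .
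\]
Here we took a union bound over $i$ and conditioned on the other indices. By \eqref{eq:cut}, $M_Q(2)\le2Ee^{-W/2}+2\theta\le bE/2$.
\end{proof}

\subsection{Summary of the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Let $J\in(0,1]$ and let $Q$ be a maximizer in \eqref{eq:main} at this value of $J$. We have $f\ge\sE(Q)/\beta+M_Q$, with equality at $J$. So every subgradient of $M_Q$ at $J$ is a subgradient of $f$.

In the first case of Lemma~\ref{lem:dich}, $M_Q(J)\ge f(J)+bE\ge bE$. By \eqref{eq:MQ}, this forces $J\ge b$ and $f'(J+)\ge M_Q(J)/J\ge bE$. In the second case,
\[
f'(J-)\le M_Q(J+1)-M_Q(J)\le M_Q(2)\le bE/2 .
\]
Let $J_\beta$ be the supremum of the $J\in(0,1]$ with $f'(J-)\le bE/2$. Then $J_\beta\ge b$, and $f'(J_\beta-)\le bE/2$ because the left derivative is left continuous. By \eqref{eq:count}, $f(0)\to0$ as $\beta\to\infty$. So for large $\beta$, Lemma~\ref{lem:trial} gives $f'(1-)\ge f(1)-f(0)>bE/2$, and thus $J_\beta<1$. For every $J\in(J_\beta,1]$ the first case must hold. Hence $f'(J_\beta+)\ge bE$, which proves (b).

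As $\beta\to\infty$, the convex functions $f$ converge to $\mathsf e$ locally uniformly on $(0,\infty)$. At any limit point of $J_\beta\in[b,1]$, both $bE/2$ and $bE$ are therefore subgradients of $J\mapsto\mathsf e(\Gamma,J)$. Since $\mathsf e(\Gamma,J)=J\,\mathsf e(\Gamma/J,1)$, this proves (a).
\end{proof}

\appendix
\section{Appendix --- The Crisanti--Sommers Form of the Constrained Free Energy}\label{app}

We derive Proposition~\ref{prop:CS} from \cite{Chen}. The calculation uses the critical point relations and the concavity of the log determinant as in \cite{Ko2}.

Let $\Pi$ be the set of right continuous, nondecreasing, square integrable paths from $[0,1)$ to the positive semidefinite $d\times d$ matrices. For $\chi\in\Pi$ and positive definite $\Lambda$, put $\Lambda(x)=\Lambda+\int_{(0,x]}a\,d\chi(a)$ and
\[
\Theta(\Lambda,\chi)=\tr\Lambda-d-\log|\Lambda|+\langle\Lambda^{-1},\chi(0)\rangle+\int_0^1\frac1{x^2}\log\frac{|\Lambda(x)|}{|\Lambda|}\,dx-\int_0^1\tr\chi(x)\,dx .
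\]
By \cite[(1.9)--(1.12), (1.17) and Section~5]{Chen}, with identity constraint, $t=1/2$ and no external fields, the limit in Proposition~\ref{prop:CS} exists and equals
\begin{equation}\label{eq:hopf}
\inf_{\pi\in\Pi,\ \pi\le I}\Big[\tilde S(\pi)+\frac12\Xi(I)-\frac12\int_0^1\Xi(\pi)\Big],\qquad
\tilde S(\pi)=\frac12\sup_{\chi\in\Pi}\min_{\Lambda>0}\Big[\Theta(\Lambda,\chi)+\int_0^1\langle\chi,\pi\rangle\Big].
\end{equation}
Our $\chi$ is twice the dual path in that paper, and our free energy has the opposite sign.

Since $\chi\ge0$, the functional $\tilde S$ is nondecreasing in $\pi$. The discrete paths $(1-1/i)\,\pi(\lfloor ix\rfloor/i)$ lie below $\pi$ and converge to it in $L^1$. So the infimum in \eqref{eq:hopf} may be taken over discrete paths. It remains to show that $\tilde S=S$ on them.

Let $\pi$ be discrete and put $D(x)=I-x\pi(x)-\int_x^1\pi$. This equals $D_k$ on $[x_{k-1},x_k)$. We have
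\begin{align}
2S(\pi)&=\langle\pi(0),D(0)^{-1}\rangle+\log|D(0)|+\int_0^1\frac1{x^2}\log\frac{|D(0)|}{|D(x)|}\,dx,\label{eq:A0}\\
\int_0^1\frac{D(0)-D(x)}{x^2}\,dx&=I-D(0)-\pi(0),\label{eq:A1}\\
a\int_a^1\frac{D(x)}{x^2}\,dx&=\int_a^1(I-\pi(x))\,dx\qquad(0<a<1).\label{eq:A2}
\end{align}
The first identity is \eqref{eq:S} after summation by parts. The second follows from $dD=-x\,d\pi$. The third holds because $D(x)/x^2$ is the derivative of $-(I-\int_x^1\pi)/x$.

Take $\Lambda=D(0)^{-1}$. By concavity of the log determinant,
\begin{equation}\label{eq:A3}
\log\frac{|\Lambda(x)|}{|\Lambda|}\le\log\frac{|D(0)|}{|D(x)|}-\langle D(0)-D(x),\Lambda\rangle+\int_{(0,x]}a\,\langle D(x),d\chi(a)\rangle .
\end{equation}
We insert this in $\Theta$ and integrate the three terms using \eqref{eq:A0}, \eqref{eq:A1} and \eqref{eq:A2}. Since $D(0)=I-\int_0^1\pi$, the result is
\begin{equation}\label{eq:A4}
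\Theta(D(0)^{-1},\chi)+\int_0^1\langle\chi,\pi\rangle\le2S(\pi)\qquad\text{for all }\chi\in\Pi .
\end{equation}
Hence $\tilde S(\pi)\le S(\pi)$.

For the reverse inequality, choose $\chi(0)=D(0)^{-1}\pi(0)D(0)^{-1}$ and $d\chi=x^{-1}d(D^{-1})$. This path is in $\Pi$ because $D$ is nonincreasing. With $\Lambda=D(0)^{-1}$ we now have $\Lambda(x)=D(x)^{-1}$, so \eqref{eq:A3} and \eqref{eq:A4} are equalities. The gradient of $\Theta(\cdot,\chi)$ at this point is
\[
I-D(0)-\pi(0)-\int_0^1\frac{D(0)-D(x)}{x^2}\,dx=0
\]
by \eqref{eq:A1}. Moreover $\Theta(\cdot,\chi)$ is convex. Indeed, $-\log|\Lambda|$ and $\langle\Lambda^{-1},\chi(0)\rangle$ are convex, and for $M\ge0$ the second derivative of $\log(|\Lambda+M|/|\Lambda|)$ in a symmetric direction $V$ is
\[
\tr(\Lambda^{-1}V)^2-\tr\big((\Lambda+M)^{-1}V\big)^2\ge0 .
\]
So $D(0)^{-1}$ minimizes $\Theta(\cdot,\chi)$, and $\tilde S(\pi)\ge S(\pi)$. This proves Proposition~\ref{prop:CS}.\qed

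\end{document}
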